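\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\vol}{vol}

\begin{document}

\title{Superpolynomial Time-Average Convergence in Multiagent Zero-Sum Games with Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Alternating gradient descent cycles in zero-sum games, and the known guarantee for its time-average is $O(1/T)$. We show that the same iterates, averaged with binomial weights over a suitable window, approach the set of Nash equilibria faster than any power of $T$. In every network zero-sum game played with probability vectors, and for almost every learning rate below $\sqrt2/\|A\|$, the distance is $O(\exp(-T^{\kappa}))$ for some $\kappa>0$. Every $\kappa<1/3$ is attained if the equilibrium is unique, and every $\kappa<1$ is attained if the learning rate is small. The window can be drawn at random before play begins. A $2\times2$ game shows that ``almost every'' cannot be replaced by ``every''.
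\end{abstract}

\section{Introduction}

We consider $N$ agents who repeatedly play the network game
\begin{equation}\label{eq:game}
\max_{x_i\in\mathcal X_i}\Big\langle x_i,\;P_i\Big(\sum_{j\ne i}A^{(ij)}x_j-b_i\Big)\Big\rangle,\qquad i=1,\dots,N,
\end{equation}
where $A^{(ij)}=-[A^{(ji)}]^\intercal$ and each $P_i$ is positive-definite. Taking $P_i=I$ gives the network zero-sum games. Taking $\mathcal X_i=\R^{S_i}$ gives the positive-negative definite games of Bailey \cite{Bailey}.

The main theorem of \cite{Bailey}, which extends the 2-agent analysis of \cite{BGP}, concerns the latter class. For learning rates below $2/\|A\|$ (suitably normalized), alternating gradient descent has bounded orbits, is recurrent from almost every initial condition, and has $O(1/T)$ time-average convergence to the set of Nash equilibria. Games played with probability vectors were left open there, because the conserved energy changes when a strategy meets the boundary.

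The $O(1/T)$ rate has since been established for 2-agent matrix games. Nan, Das Gupta, Iyengar and Kroer \cite{Nan1} proved it for games with an interior equilibrium. The same authors \cite{Nan2} then bounded the duality gap by $15/(2\eta T)$ in every matrix game, for learning rates $\eta\le\delta/(2\sqrt2\|A\|)$, where $\delta\in(0,1]$ depends on the game. They also showed that the last iterate need not converge. To our knowledge, $O(1/T)$ is the best rate known for time-averages of this algorithm under constraints.

Faster rates are available by other means. Optimistic gradient descent \cite{Wei} and restarted primal-dual methods \cite{Applegate} converge linearly on polyhedral problems, but they change how the agents play. In unconstrained games, Kim and Bailey \cite{Kim} characterize the equilibria directly from finitely many alternating iterates. We keep the play unchanged and ask how accurate an average of it can be.

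\subsection{Our Motivations}

The uniform average cannot beat $1/T$. In the scalar zero-sum game the update $x^{t+1}=x^t+\eta y^t$ gives $\frac1T\sum_{t<T}y^t=(x^T-x^0)/(\eta T)$, and $x^T$ keeps cycling. This error comes from the two ends of the sum. In dynamical systems it is well known that weights which fade out at both ends remove it, and average quasi-periodic orbits faster than any polynomial \cite{DasYorke}.

With constraints, however, the orbit need not be quasi-periodic. It can collide with the boundary infinitely often, and each collision inside the averaging window biases the average. Knowing that the collisions have finite total size, as in \cite{Nan1,Nan2}, gives only $o(1/T)$. To go further we must understand \emph{when} collisions occur. This depends on the arithmetic of the frequencies at which the strategies cycle.

\subsection{Our Contributions}

Our main result (Theorem \ref{thm:main}) states that most windows of $W$ consecutive iterates have a binomial average within $O(e^{-cW})$ of the set of Nash equilibria, even when $W$ is a power of $T$. This yields the following rates from every initial condition (Corollary \ref{cor:rate}). Here $\ell$ is the learning rate times the norm of the payoff matrix, and $n$ is twice the number of inequality constraints in the game.

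\begin{center}
\begin{tabular}{|l|l|l|}
\hline
Game & Learning rate & Distance to Nash\\
\hline
constrained & almost every $\ell<\sqrt2$ & $O(\exp(-T^\kappa))$, any $\kappa<4^{-n}/2$\\
constrained, unique equilibrium & almost every $\ell<\sqrt2$ & $O(\exp(-T^\kappa))$, any $\kappa<1/3$\\
constrained & almost every small $\ell$ & $O(\exp(-T^\kappa))$, any $\kappa<1$\\
unconstrained & every $\ell<2$ & $O(\exp(-cT))$\\
\hline
\end{tabular}
\end{center}

The last row is the setting of \cite{Bailey}, and it is the easy case. The first three rows hold for any number of agents. For two agents, the range $\ell<\sqrt2$ contains the range of \cite{Nan2}.

We also extend recurrence to constrained games: every orbit is asymptotic to a recurrent one (Theorem \ref{thm:recurrence}). For \emph{every} learning rate in the range, parabolic weights give $o(1/T)$ (Proposition \ref{prop:every}). On a dense set of learning rates, neither parabolic weights nor typical binomial windows do better than this (Proposition \ref{prop:tight}), so the null set in the table is necessary.

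All of our constants depend on the instance, whereas the bound in \cite{Nan2} is explicit. We do not claim that the exponents $4^{-n}/2$ and $1/3$ are optimal.

\section{Preliminaries}

Each $\mathcal X_i\subseteq\R^{S_i}$ is a \emph{simple polyhedron}. This means that it is given by finitely many linear equations and inequalities, and that at each of its points the normals of the equations and of the tight inequalities are linearly independent. Examples are $\R^{S_i}$, boxes, and the set of probability vectors. We require $P_i=I$ whenever $\mathcal X_i\neq\R^{S_i}$, and we call the game \emph{unconstrained} if $\mathcal X_i=\R^{S_i}$ for all $i$.

We assume that the set $\mathcal N$ of Nash equilibria is nonempty. This is automatic if all $\mathcal X_i$ are compact, or if the game is unconstrained and $b=0$. Let $A$ be the skew-symmetric matrix with blocks $A^{(ij)}$ and zero diagonal blocks.

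\subsection{Alternating Gradient Descent with Constraints}

As in \cite{Bailey}, agent $i$ has a duplicate with strategy $y_i$. The two have positive diagonal matrices of base learning rates, $D_{\eta_i}$ and $D_{\gamma_i}$, which commute with $P_i$. We multiply all base rates by a common scalar $\lambda>0$. For $t\geq1$,
\begin{equation}\tag{AltGD}\label{eq:alg}
\begin{aligned}
x_i^t&=\Pi_i\Big(x_i^{t-1}+\lambda D_{\eta_i}P_i\Big(\sum_{j\ne i}A^{(ij)}y_j^{t-1}-b_i\Big)\Big),\\
y_i^t&=\Pi_i'\Big(y_i^{t-1}+\lambda D_{\gamma_i}P_i\Big(\sum_{j\ne i}A^{(ij)}x_j^{t}-b_i\Big)\Big).
\end{aligned}
\end{equation}
Here $\Pi_i$ and $\Pi'_i$ project onto $\mathcal X_i$ in the norms weighted by $D_{\eta_i}^{-1}$ and $D_{\gamma_i}^{-1}$. For scalar learning rates these are Euclidean projections. When $N=2$, the pair $(x_1,y_2)$ evolves on its own by the algorithm studied in \cite{Nan1,Nan2}. We write $z^t=(x^t,y^t)$.

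Let $D_x$ and $D_y$ be block diagonal with blocks $D_{\eta_i}P_i$ and $D_{\gamma_i}P_i$, and put
\[
B=D_x^{1/2}AD_y^{1/2},\qquad \ell=\lambda\|B\|.
\]
We call $\lambda$ \emph{admissible} if $\ell<\sqrt2$, or if the game is unconstrained and $\ell<2$. The hypothesis of \cite{Bailey} is $\lambda\|D_x^{1/2}\|\|A\|\|D_y^{1/2}\|<2$, which implies $\ell<2$. From now on $\lambda$ is admissible.

The letters $C$ and $c$ denote positive constants that may change from line to line. They may depend on the game, the learning rates, the initial strategies and a parameter $\varepsilon$. They never depend on time indices, horizons or window lengths.

\subsection{Reducing to a 2-Agent Game}

The fixed points of (\ref{eq:alg}) are the saddle points of $\ip{x}{Ay}-\ip bx+\ip by$ on $\prod_i\mathcal X_i\times\prod_i\mathcal X_i$. This function is antisymmetric in $(x,y)$, saddle points are interchangeable, and $(x,x)$ is a saddle point exactly when $x\in\mathcal N$. So the set of fixed points is $\mathcal Z=\mathcal N\times\mathcal N$.

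Saddle points, together with their multipliers, are the optimal solutions of a primal-dual pair of linear programs. By the Goldman--Tucker theorem \cite{GT}, there is a saddle point at which, for every inequality, exactly one of the slack and the multiplier is positive. As in \cite{Nan2}, we use it as a reference point. We move it to the origin and rescale $x$ and $y$ by $D_x^{-1/2}$ and $D_y^{-1/2}$. The algorithm becomes
\begin{equation}\label{eq:normal}
x^t=\Pi_X\big(x^{t-1}+\lambda(By^{t-1}+g_x)\big),\qquad
y^t=\Pi_Y\big(y^{t-1}+\lambda(-B^\intercal x^{t}+g_y)\big).
\end{equation}
The projections are now Euclidean, $X$ and $Y$ are simple polyhedra containing $0$, and $g=(g_x,g_y)$ lies in the normal cone of $X\times Y$ at $0$. We work in these coordinates, which do not depend on $\lambda$.

\subsection{Collisions}

Number the inequalities of $X$ and $Y$ by $j=1,\dots,n$, and let $J_0$ be the set of those that are tight at $0$. The projections in iteration $t$ give each inequality a slack and a multiplier. Define
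\[
(\alpha_j^t,\beta_j^t)=\begin{cases}(\text{multiplier},\ \text{slack})&j\in J_0,\\(\text{slack},\ \text{multiplier})&j\notin J_0.\end{cases}
\]
On the constant trajectory $z^t=0$ we have $\beta^t=0$ and $\alpha^t=\alpha^*$, and every entry of $\alpha^*$ is positive. We say that $j$ \emph{collides} at time $t$ if $\beta_j^t>0$. For probability vectors, this means that an equilibrium strategy is cut off at zero, or that a non-equilibrium strategy is played. The \emph{mass} of an interval $I$ of iterations is
\[
m(I)=\sum_{t\in I}\|\beta^t\|_1 .
\]

Let $E$ be the subspace orthogonal to the normals of all equations and of the inequalities in $J_0$. Write $z=z^\parallel+z^\perp$ for the splitting along $E$ and $E^\perp$.

\begin{lemma}\label{lem:linear}
There are matrices $M,H,O,H'$ such that the trajectories of \eqref{eq:normal} are exactly the solutions of
\begin{equation}\label{eq:lcp}
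z^t=Mz^{t-1}+H\beta^t,\qquad \alpha^t=\alpha^*+Oz^{t-1}+H'\beta^t
\end{equation}
with $\alpha^t,\beta^t\ge0$ and $\alpha_j^t\beta_j^t=0$ for all $j$. The matrix $M$ has range $E$. On $E$ it is diagonalizable, and its eigenvalues other than $1$ are $e^{\pm i\theta_1},\dots,e^{\pm i\theta_d}$, where
\[
\theta_k=2\arcsin(\lambda\sigma_k/2)\in(0,\pi)
\]
for distinct numbers $\sigma_k\in(0,\|B\|]$ that do not depend on $\lambda$.
\end{lemma}

\begin{proof}
Consider the KKT equations of the first projection, with $z^{t-1}$ and $\beta^t$ given. The slacks in $J_0$ determine $(x^t)^\perp$. The $E$-component of the stationarity equation involves only multipliers outside $J_0$, so it determines $(x^t)^\parallel$. The $E^\perp$-component then determines the remaining multipliers, by linear independence. The second projection is treated in the same way. All these maps are affine, and $z^{t-1}=0$, $\beta^t=0$ give $z^t=0$, $\alpha^t=\alpha^*$. This proves \eqref{eq:lcp}. The converse holds because the KKT conditions characterize projections.

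Setting $\beta^t=0$ shows that $M(x,y)=(x',y')$ with $x'=(x+\lambda By)^\parallel$ and $y'=(y-\lambda B^\intercal x')^\parallel$. Let $\sigma_k$ be the distinct positive singular values of $B$ compressed to the two factors of $E$. In singular vector coordinates, $M|_E$ consists of an identity block and $2\times2$ blocks with determinant $1$ and trace $2-\lambda^2\sigma_k^2=2\cos\theta_k$.
\end{proof}

In particular, the powers of $M$ are bounded. Put $v^t=Mz^{t-1}\in E$, and define the \emph{forecast} at time $t\ge1$ by
\[
\phi^t(u)=\alpha^*+OM^uv^t,\qquad u=0,1,2,\dots
\]
It gives the values that $\alpha$ would take if there were no collisions from time $t$ on. Iterating \eqref{eq:lcp} gives, for all $u,k\ge0$,
\begin{align}
\|z^{t+u}-M^uv^t\|+\|\alpha^{t+u+1}-\phi^t(u)\|&\le C\,m([t,t+u+1]),\label{eq:forecast}\\
\|\phi^{t+k}(u)-\phi^t(u+k)\|&\le C\,m([t,t+k]).\label{eq:shift}
\end{align}
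We measure the size of a forecast, and the amount by which it is infeasible, by
\[
\|\phi_j^t\|=\sup_u|\phi_j^t(u)|,\qquad h_j^t=\sup_u\max\{-\phi_j^t(u),0\}.
\]

Finally, for $J\subseteq\{1,\dots,n\}$ let the \emph{subgame} $\mathcal G_J$ be \eqref{eq:normal} with the inequalities in $J_0\setminus J$ turned into equations and the other inequalities outside $J$ deleted. The origin is a fixed point of $\mathcal G_J$. By the proof of Lemma \ref{lem:linear}, the trajectories of $\mathcal G_J$ are the solutions of \eqref{eq:lcp} that have $\beta_j^t=0$ for $j\notin J$ and satisfy the sign and complementarity conditions for $j\in J$. We allow infeasible initial points.

\section{Bounded Orbits and Recurrence}

In this section we show that the collisions have finite total mass. We then bound the mass of an interval by the forecast at its start.

\begin{theorem}\label{thm:recurrence}
Every trajectory of (\ref{eq:alg}) is bounded. There is a trajectory $\hat z^t$ without collisions such that $\|z^t-\hat z^t\|\to0$, and $\hat z^{t_k}\to\hat z^0$ along some sequence $t_k\to\infty$. In an unconstrained game, $\hat z^t=z^t$.
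\end{theorem}

\subsection{The Total Mass is Finite}

It is convenient to count half-steps. Let
\[
w_{2t-1}=(x^t,0),\qquad w_{2t}=(0,y^t),\qquad S=\lambda\begin{pmatrix}0&B\\-B^\intercal&0\end{pmatrix},
\]
so that $S$ is skew-symmetric with norm $\ell$. Define $p_s$ for $s\ge1$ by
\begin{equation}\label{eq:leap}
w_s=w_{s-2}+Sw_{s-1}-p_s .
\end{equation}
Call $w$ \emph{$s$-feasible} if $w\in X\times\{0\}$ for odd $s$, or $w\in\{0\}\times Y$ for even $s$. The linear function $f(w)=-\lambda\ip gw$ is nonnegative on such points. Optimality of the projections gives
\begin{equation}\label{eq:subgrad}
\ip{p_s}{w_s-w}\ge f(w_s)-f(w)\qquad\text{for all $s$-feasible }w .
\end{equation}
Moreover, $p_s$ is the normal vector of the current projection minus that of the constant trajectory. Expand both in the constraint normals and use complementarity. This gives
\begin{equation}\label{eq:dissip}
\ip{p_{2t-1}}{w_{2t-1}}+\ip{p_{2t}}{w_{2t}}=\ip{\alpha^*}{\beta^t}.
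\end{equation}
All of this holds equally in every subgame.

The next lemma supplies a multiplier in the sense of Zames and Falb \cite{ZF}. Its proof is in Appendix \ref{app:kernel}.

\begin{lemma}\label{lem:kernel}
Let $\ell<\sqrt2$. There are weights $e_r\ge0$, indexed by even integers $r$, with $\chi:=1-\sum_re_r>0$, such that every summable sequence of vectors $(\xi_s)_{s\in\Z}$ satisfies
\[
\sum_{s\in\Z}\ip{\xi_{s-2}-\xi_s+S\xi_{s-1}}{(\mathcal L\xi)_s}\le0,\qquad\text{where }(\mathcal L\xi)_s=\xi_s-\sum_re_r\xi_{s+r}.
\]
\end{lemma}

\begin{lemma}\label{lem:total}
For every $R$ there is a constant $C(R)$ such that every trajectory of every subgame with $\|z^0\|\le R$ has total mass at most $C(R)$.
\end{lemma}

\begin{proof}
An unconstrained game has no collisions, so assume $\ell<\sqrt2$. Fix $T\ge2$ and let $R_T=\max_{1\le s\le2T}\|w_s\|$. Put $\xi_s=0$ for $s\le0$ and $\xi_s=w_s$ for $1\le s\le2T$. For $s>2T$, define $\xi_s$ by the equations $(\mathcal L\xi)_s=0$. Since $\sum e_r<1$, these have a unique summable solution, found by iteration from zero. Each $\xi_s$ is then a convex combination of $0$ and of points among $w_1,\dots,w_{2T}$ whose indices have the parity of $s$. So $\xi_s$ is $s$-feasible and $\|\xi_s\|\le R_T$.

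Let $q_s=\xi_{s-2}-\xi_s+S\xi_{s-1}$. Then $q_s=0$ for $s\le0$, and $q_s=p_s$ for $3\le s\le2T$. Lemma \ref{lem:kernel} gives
\[
\sum_{s=3}^{2T}\ip{p_s}{(\mathcal L\xi)_s}\le\sum_{s=1}^2\|q_s\|\,\|(\mathcal L\xi)_s\|.
\]
For $3\le s\le 2T$, inequality \eqref{eq:subgrad} gives
\[
\ip{p_s}{(\mathcal L\xi)_s}=\chi\ip{p_s}{w_s}+\sum_re_r\ip{p_s}{w_s-\xi_{s+r}}
\ge\chi\ip{p_s}{w_s}+f((\mathcal L\xi)_s)-\chi f(w_s).
\]
Now $\sum_{s\in\Z}f((\mathcal L\xi)_s)=\chi\sum_{s\in\Z}f(\xi_s)\ge\chi\sum_{s=3}^{2T}f(w_s)$. On the left, the terms with $s>2T$ vanish, those with $s\le0$ are nonpositive, and those with $s=1,2$ are at most $f(w_s)$. Combining these facts with \eqref{eq:dissip},
\begin{equation}\label{eq:total}
\chi\sum_{t=2}^T\ip{\alpha^*}{\beta^t}\le\sum_{s=1}^2\Big(f(w_s)+\|q_s\|\,\|(\mathcal L\xi)_s\|\Big).
\end{equation}

Projections are nonexpansive and the origin is a fixed point, so $\|w_s\|\le\|w_{s-2}\|+\ell\|w_{s-1}\|$. Hence $\|\xi_s\|\le\min\{3^sR,R_T\}$ for all $s\ge1$. We use the first bound for finitely many terms of $\sum_re_r\xi_{s+r}$ and the second for the rest. For every $\varepsilon>0$, the right side of \eqref{eq:total} is then at most $C(R,\varepsilon)+\varepsilon R_T$. Also $\ip{\alpha^*}{\beta^1}$ is bounded in terms of $R$, by \eqref{eq:dissip}. Finally, \eqref{eq:lcp} gives $R_T\le C(R+m([1,T]))$. Since $\alpha^*>0$, a small enough $\varepsilon$ yields a bound on $m([1,T])$ that does not depend on $T$.
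\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:recurrence}]
Boundedness follows from \eqref{eq:lcp} and Lemma \ref{lem:total}. On $E$ the matrix $M$ is invertible with bounded inverse powers, and $v^{t+1}=Mv^t+MH\beta^t$. So $M^{-t}v^t$ converges to some $\hat z^0\in E$, and $\hat z^t=M^t\hat z^0$ satisfies $z^t-\hat z^t\to0$. By Dirichlet's theorem there are $t_k\to\infty$ with $M^{t_k}\to I$ on $E$. This gives recurrence. It also gives $\alpha^*+O\hat z^t=\lim_k\alpha^{t+t_k+1}\ge0$, so $\hat z^t$ is a trajectory with $\beta=0$. In an unconstrained game $z^t=M^tz^0$.
\end{proof}

\subsection{Bounding the Mass by the Forecast}

Lemma \ref{lem:total} holds uniformly over initial points in a ball. We can therefore apply it after zooming in on any subset of the constraints.

\begin{lemma}\label{lem:weak}
If only inequalities in $J\neq\emptyset$ collide during $I=[t,t']$, then
\[
m(I)\le C\Big(\|\beta^t\|_1+\max_{j\in J}\|\phi^t_j\|\Big).
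\]
\end{lemma}

\begin{proof}
Let $\epsilon$ be any number larger than the expression in parentheses. Consider the linear map $\mathcal Ov=((OM^uv)_j)_{j\in J,\,u\ge0}$ from $E$ to bounded sequences with the supremum norm. Let $a$ be the constant sequence $(\alpha_j^*)_{j\in J}$, so that $\phi^t_J=a+\mathcal Ov^t$.

If $a$ is not in the finite-dimensional range of $\mathcal O$, then $\epsilon\ge c$, and Lemma \ref{lem:total} gives $m(I)\le C\epsilon$.

Otherwise $\epsilon^{-1}\phi_J^t-a$ lies in this range and has norm at most $1+\|a\|$. So it equals $\mathcal Ov'$ for some $v'$ with $\|v'\|\le C$. Run \eqref{eq:lcp} from the state $v'+\epsilon^{-1}H\beta^t$ at time $t$, with inputs $\epsilon^{-1}\beta^s$ for $t<s\le t'$. By linearity, the outputs in the coordinates $j\in J$ are $\epsilon^{-1}\alpha_j^s$. This is therefore the beginning of a trajectory of $\mathcal G_J$, and its initial point has norm at most $C$. Lemma \ref{lem:total} gives $\epsilon^{-1}m([t+1,t'])\le C$. There are finitely many sets $J$, so the constants are uniform.
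\end{proof}

For small learning rates, the size of the forecast can be replaced by its infeasibility, which is typically much smaller. The proof is in Appendix \ref{app:small}.

\begin{lemma}\label{lem:strong}
For every $R>0$ there is $\lambda_0>0$, depending only on $R$, the game and the base learning rates, with the following property. Let $\lambda<\lambda_0$ and $\|z^0\|\le R$. If only inequalities in $J\neq\emptyset$ collide during $I=[t,t']$, then
\[
m(I)\le C\Big(\|\beta^t\|_1+\max_{j\in J}h^t_j\Big).
\]
\end{lemma}

When the strategy sets are compact, a single $\lambda_0$ serves all feasible initial strategies.

\section{Collisions are Rare for Almost Every Learning Rate}

The idea of this section is that equidistribution prevents an inequality from being grazed many times. If it collides often, then the forecast must at some point come close to its worst violation, and the orbit pays for this in mass.

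\subsection{Equidistribution}

Let $\vartheta=(\theta_1,\dots,\theta_d)/2\pi$, and for $q\in\Z^d$ let $\Pi(q)=\prod_k\max\{|q_k|,1\}$. Call $\lambda$ \emph{Diophantine} if for every $\varepsilon>0$ there is $c>0$ such that
\begin{equation}\label{eq:dio}
\dist(q\cdot\vartheta,\Z)\ge c\,\Pi(q)^{-1-\varepsilon}\qquad\text{for all }q\in\Z^d\setminus\{0\}.
\end{equation}
Kleinbock and Margulis \cite[Theorem A]{KM} proved the following. If $f_1,\dots,f_d$ are real-analytic on an interval and $1,f_1,\dots,f_d$ are linearly independent over $\R$, then \eqref{eq:dio} holds for $\vartheta=(f_1(\lambda),\dots,f_d(\lambda))$ for almost every $\lambda$.

\begin{lemma}\label{lem:dio}
Almost every admissible $\lambda$ is Diophantine. For such $\lambda$, every $\varepsilon>0$, every $L\ge1$ and every product of arcs $\mathcal B\subseteq(\R/\Z)^d$,
\[
\big|\#\{0\le u<L:\ u\vartheta\in\mathcal B\}-L\vol\mathcal B\big|\le CL^\varepsilon,
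\]
where $C$ does not depend on $L$ or $\mathcal B$.
\end{lemma}

\begin{proof}
The odd Taylor coefficients of $\arcsin$ are nonzero, and the $\sigma_k$ are distinct and positive. By a Vandermonde determinant, the functions $1$ and $\arcsin(\lambda\sigma_k/2)$ are linearly independent. This proves the first claim.

The second claim is a standard consequence of \eqref{eq:dio}. By the Erd\H os--Tur\'an--Koksma inequality \cite[Theorem 1.21]{DT} and the formula for a geometric sum, the left side is at most
\[
C+C\sum_{0<\|q\|_\infty\le L}\frac1{\Pi(q)\dist(q\cdot\vartheta,\Z)} .
\]
Group the vectors $q$ by the dyadic ranges $Q_k\le\max\{|q_k|,1\}<2Q_k$, and let $Q=\prod Q_k\le L^d$. A group has at most $4^dQ$ members. By \eqref{eq:dio}, the corresponding points $q\cdot\vartheta\bmod1$ are $cQ^{-1-\varepsilon}$ apart from each other and from $0$. So the group contributes at most $CQ^\varepsilon\log(2Q)$. There are $O(\log^d(2L))$ groups, and $\varepsilon$ is arbitrary.
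\end{proof}

For the rest of this section $\lambda$ is Diophantine, and we fix $\varepsilon>0$ and a horizon $T\ge2$.

\begin{lemma}\label{lem:hits}
There is an integer $K\le CT^\varepsilon$ with the following property. If $j$ collides $k\ge K$ times in an interval $I\subseteq[1,T]$ that starts at $t$, then
\[
h_j^t\le C\,m(I)\qquad\text{and}\qquad\|\phi_j^t\|\le C\,(|I|/k)^2\,m(I).
\]
\end{lemma}

\begin{proof}
By Lemma \ref{lem:linear} we can write
\[
\phi_j^t(u)=-h+\sum_{l=1}^d R_l\big(1-\cos(u\theta_l+\psi_l)\big),\qquad R_l\ge0,\quad h\in\R .
\]
Denote the sum by $D(u)$ and let $R=\sum R_l$. Then $h_j^t\le\max\{h,0\}$ and $\|\phi_j^t\|\le|h|+2R$. Let $\mu=C\,m(I)>0$ be the error bound in \eqref{eq:forecast}, and let $L=|I|-1$. We have $\alpha_j\ge0$ at all times, and $\alpha_j=0$ when $j$ collides. Hence
\[
D(u)\ge h-\mu\ \text{ for all }0\le u<L,\qquad D(u)\le h+\mu\ \text{ for at least $k-1$ such }u .
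\]
In particular $h\ge-\mu$. If $R=0$ then $|h|\le\mu$ and we are done, so assume $R>0$.

Let $\mathcal B(r)$ be the product of arcs on which each of the $d$ terms of $D$ is at most $r$. Its $l$-th side has length between $\frac2\pi a_l$ and $a_l$, where $a_l=\min\{1,\sqrt{r/(2R_l)}\}$. Let $\Delta=CT^\varepsilon\ge1$ be the error bound of Lemma \ref{lem:dio}.

Suppose $h>2\mu$. Then none of the points $u\vartheta$, $u<L$, lies in $\mathcal B(h/(2d))$, so $L\vol\mathcal B(h/(2d))\le\Delta$. At least $k-1$ of them lie in $\mathcal B(3h/2)$, whose volume is at most $C_d\vol\mathcal B(h/(2d))$ for a constant $C_d$. Thus $k-1\le(C_d+1)\Delta$. This is false for $K=\lceil2(C_d+2)\Delta\rceil$. Therefore $|h|\le2\mu$.

It follows that at least $k-1$ of the points lie in $\mathcal B(3\mu)$. The volume of this set is at most $C\sqrt{\mu/R}$, as one sees from the largest $R_l$. So $k/2\le k-1-\Delta\le CL\sqrt{\mu/R}$, which bounds $R$ as required.
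\end{proof}

\subsection{Counting Collisions}

For an integer $W\ge1$, call a time $t$ \emph{large} if $\|\beta^t\|_1>e^{-W}$. Let $\mathcal C(T,W)$ be the least number of intervals of length $W$ that cover the large times in $[1,T]$.

\begin{theorem}\label{thm:count}
Let $\lambda$ be Diophantine and let $\varepsilon>0$. Then:
\begin{enumerate}
\item in every game, $\mathcal C(T,W)\le CW\,T^{1-4^{-n}+\varepsilon}$;
\item if the Nash equilibrium is unique, $\mathcal C(T,W)\le CT^{2/3+\varepsilon}$;
\item if $\lambda<\lambda_0$, then $\mathcal C(T,W)\le CT^{\varepsilon}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Since $\varepsilon$ is arbitrary, we may ignore bounded powers of $K$ and $\log T$. In parts 1 and 3 we induct on the number $k$ of inequalities that collide in an interval $I\subseteq[1,T]$. We write $J$ for the set of these inequalities, and $\rho(t)=m(I\cap[t,\infty))$ for the remaining mass. By Lemma \ref{lem:total}, $\rho\le C$.

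\emph{Part 1.} Let $N_k(\Lambda)$ be the largest number of large times in such an interval with $|I|\le\Lambda$ and $|J|\le k$. We claim that
\[
N_k(\Lambda)\le CWK^k\Lambda^{1-4^{-k}}.
\]
Clearly $N_0=0$. For $k\ge1$, cut $I$ into at most $2\Lambda/L$ blocks of length at most $L=\lceil\Lambda^{1/4}\rceil$. Call a block \emph{full} if every $j\in J$ collides at least $K$ times in it.

If a full block starts at $t$, then Lemmas \ref{lem:weak} and \ref{lem:hits} give $\rho(t)\le CL^2m(\text{block})$. So $\rho$ shrinks by a factor $1-c/L^2$ across each full block. Only the first $CWL^2$ full blocks can therefore contain a large time.

In any other block, some $j\in J$ collides fewer than $K$ times. Deleting those times leaves at most $K$ intervals, in each of which at most $k-1$ inequalities collide. Hence
\[
N_k(\Lambda)\le CWL^3+\frac{2\Lambda}L\,K\big(1+N_{k-1}(L)\big),
\]
and the claim follows by induction. Finally, $\mathcal C(T,W)\le N_n(T)$.

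\emph{Part 2.} Here $1$ is not an eigenvalue of $M$. Otherwise a small eigenvector $v$ would satisfy $\alpha^*+Ov\ge0$ and be a second fixed point. So $\phi_j^t$ has mean value $\alpha_j^*$, and $\|\phi_j^t\|\ge\alpha_j^*$. By Lemma \ref{lem:hits}, $j$ collides at most $K+CL\sqrt{m(\text{block})}$ times in a block of length at most $L$. Cut $[1,T]$ into such blocks with $L=\lceil T^{1/3}\rceil$. By Cauchy--Schwarz and Lemma \ref{lem:total}, the total number of collisions is at most $C(KT/L+L\sqrt{T/L})\le CKT^{2/3}$.

\emph{Part 3.} Let $\mathcal C_k$ be the largest number of intervals of length $W$ needed to cover the large times of an interval $I$ with $|J|\le k$. Then $\mathcal C_0=0$. For $k\ge1$, cut $I$ from left to right into \emph{rounds}. A round is complete as soon as every $j\in J$ has collided $K$ times in it. One incomplete round may remain at the end.

If a complete round starts at $t$, then Lemmas \ref{lem:strong} and \ref{lem:hits} give $\rho(t)\le C\,m(\text{round})$. So there is $Q\le C\log T$ such that any $Q$ complete rounds shrink $\rho$ by a factor $T^{-2}$. Let the \emph{tail} of $I$ consist of the last $Q+1$ complete rounds and the incomplete one, or all of $I$ if there are fewer. In each round some $j\in J$ collides at most $K$ times. As in part 1, the large times in the tail are covered by $(Q+2)(K+(K+1)\mathcal C_{k-1})$ intervals.

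We show that $\rho$ decays exponentially in time before the tail. Let $t\in I$ precede the tail, and let $t'$ be the start of the last complete round. By Lemma \ref{lem:hits}, for $j\in J$,
\[
\|\phi_j^{t'}\|\le CT^2\rho(t')\le C\rho(t).
\]
The supremum of a trigonometric sum is unchanged by shifting its argument. So \eqref{eq:shift} gives $\|\phi_j^t\|\le C\rho(t)$.

By Lemma \ref{lem:strong}, either $\|\beta^t\|_1\ge c\rho(t)$, or $h_j^t\ge c\rho(t)$ for some $j\in J$. In the second case $h_j^t\ge c\|\phi_j^t\|$. The sequence $u\vartheta$ is dense in the torus, and the amplitudes $R_l$ of $\phi_j^t$ sum to at most $\|\phi_j^t\|$. Hence there is a constant $L_0$ such that $\phi_j^t(u)\le-h_j^t/2$ for some $u<L_0$. Since $\alpha_j\ge0$, \eqref{eq:forecast} gives $m([t,t+L_0])\ge c\rho(t)$. In both cases
\[
\rho(t+L_0+1)\le(1-c)\rho(t),
\]
an inequality which is trivial if $t+L_0\notin I$. So the large times before the tail lie among the first $CW$ times of $I$. Altogether
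\[
\mathcal C_k\le C+(Q+2)\big(K+(K+1)\mathcal C_{k-1}\big),
\]
and therefore $\mathcal C_n\le(CK\log T)^n$.
\end{proof}

\section{Superpolynomial Time-Average Convergence to Nash}

The \emph{binomial average} over the window $[t,t+W]$ is
\[
\bar z^{\,t,W}=2^{-W}\sum_{k=0}^W\binom Wk z^{t+k}.
\]
These are the weights of classical Euler summation. Each agent can form its own component of the average from its own strategies.

\begin{theorem}\label{thm:main}
Fix a game \eqref{eq:game} and base learning rates. For almost every admissible $\lambda$, and for all initial strategies, there are $C,c>0$ with the following property. Let
\[
\mathrm{bad}(T,W)=\#\big\{1\le t\le T:\ \dist(\bar z^{\,t,W},\mathcal N\times\mathcal N)>Ce^{-cW}\big\}.
\]
Then for every $\varepsilon>0$, uniformly over $1\le W\le T$:
\begin{enumerate}
\item in every game, $\mathrm{bad}(T,W)=O(W^2\,T^{1-4^{-n}+\varepsilon})$;
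\item if the Nash equilibrium is unique, $\mathrm{bad}(T,W)=O(W\,T^{2/3+\varepsilon})$;
\item if $\lambda$ is below the threshold $\lambda_0$ of Lemma \ref{lem:strong}, $\mathrm{bad}(T,W)=O(W\,T^{\varepsilon})$.
\end{enumerate}
If the game is unconstrained, then $\mathrm{bad}(T,W)=0$ for every admissible $\lambda$. In particular, $\bar z^{\,1,T-1}$ is then within $O(e^{-cT})$ of $\mathcal N\times\mathcal N$.
\end{theorem}

The proof uses a bound that holds for arbitrary weights.

\begin{lemma}\label{lem:average}
Let $\pi_t\ge0$, $t\ge0$, be finitely supported weights that sum to $1$. Put $\bar z=\sum\pi_tz^t$, $\bar z^+=\sum\pi_tz^{t+1}$ and $\bar\beta=\sum\pi_t\beta^{t+1}$. Then
\[
\dist(\bar z,\mathcal Z)\le C\big(\|\bar z^+-\bar z\|+\|\bar\beta\|\big),
\]
where $C$ does not depend on the weights.
\end{lemma}

\begin{proof}
Let $\epsilon$ be the expression in parentheses. Averaging \eqref{eq:lcp} gives $(I-M)\bar z=\bar z-\bar z^++H\bar\beta$. So the orthogonal projection $v$ of $\bar z$ onto $\ker(I-M)$ is within $C\epsilon$ of $\bar z$, and $\|v\|\le C$. Averaging the inequalities $\alpha^{t+1}\ge0$ gives $\alpha^*+Ov\ge-C\epsilon$ in every coordinate. Let $\tau=C\epsilon/(C\epsilon+\min_j\alpha_j^*)$, or $\tau=0$ if $n=0$. Then $v'=(1-\tau)v$ satisfies $Mv'=v'$ and $\alpha^*+Ov'\ge0$. By Lemma \ref{lem:linear}, $v'\in\mathcal Z$.
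\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
For binomial weights on $[t,t+W]$, estimate \eqref{eq:forecast} gives
\[
\bar z^+-\bar z=(M-I)\Big(\frac{I+M}2\Big)^Wv^t+O\big(m([t,t+W+1])\big).
\]
The factor $M-I$ removes the eigenvalue $1$, and $|1+e^{\pm i\theta_k}|/2=\cos(\theta_k/2)<1$. By Lemma \ref{lem:average},
\begin{equation}\label{eq:window}
\dist(\bar z^{\,t,W},\mathcal Z)\le C\big(e^{-cW}+m([t,t+W+1])\big).
\end{equation}
An unconstrained game has zero mass, which proves the last claim. In general, if $[t,t+W+1]$ contains no large time, then its mass is at most $(W+2)e^{-W}$, and the right side of \eqref{eq:window} is at most $Ce^{-cW}$. Therefore $\mathrm{bad}(T,W)\le(2W+1)\,\mathcal C(3T,W)$. Lemma \ref{lem:dio} and Theorem \ref{thm:count} complete the proof.
\end{proof}

\subsection{Choosing the Window}

Let $\kappa^*$ equal $4^{-n}/2$, $1/3$ and $1$ in cases 1, 2 and 3 of Theorem \ref{thm:main}, and let $F$ be the map that performs one iteration of (\ref{eq:alg}). The first rule below never looks at the play. The second is deterministic and costs one extra iteration per window.

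\begin{corollary}\label{cor:rate}
Let $\lambda$ be Diophantine and let $0<\kappa<\kappa'<\kappa^*$. Each of the following outputs is an average of the first $T$ iterates when $T$ is large, and is within $O(\exp(-T^\kappa))$ of $\mathcal N\times\mathcal N$. For the first rule this holds almost surely.
\begin{enumerate}
\item Before play, draw $t_k$ uniformly from $\{1,\dots,2^{k-1}\}$ for each $k\ge1$. For $2^k\le T<2^{k+1}$, output $\bar z^{\,t_k,W}$ with $W=\lceil2^{\kappa'k}\rceil$.
\item Let $W=\lceil T^{\kappa'}\rceil$. Among the averages $\bar z=\bar z^{\,t,W}$ with $t=W,2W,\dots$ and $t+W\le T$, output one that minimizes $\|F(\bar z)-\bar z\|$.
\end{enumerate}
\end{corollary}

\begin{proof}
By Theorem \ref{thm:main}, the window $t_k$ is bad with probability $O(2^{-\varepsilon k})$ for some $\varepsilon>0$. By Borel--Cantelli, almost surely only finitely many of these windows are bad.

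For the second rule, Theorem \ref{thm:count} gives $\mathcal C(3T,W)=o(T/W)$. An interval of length $W$ meets at most four of the ranges $[t,t+W+1]$ under consideration. So for large $T$ one of these ranges has no large time. By \eqref{eq:window}, and since $F$ is Lipschitz, the smallest residual is $O(e^{-cW})$. The map $F$ is piecewise affine, so $\dist(z,\mathcal Z)\le C\|F(z)-z\|$ on bounded sets \cite{Robinson}.

In both cases $e^{-cW}=O(\exp(-T^\kappa))$.
\end{proof}

\subsection{The Exceptional Learning Rates Cannot be Removed}

Without any arithmetic condition we obtain a much smaller improvement on $1/T$. Define the \emph{parabolic average} by the weights $\pi_t=6t(T-t)/(T^3-T)$ for $0\le t\le T$.

\begin{proposition}\label{prop:every}
For every admissible $\lambda$, the parabolic average is within $o(1/T)$ of $\mathcal N\times\mathcal N$.
\end{proposition}

\begin{proof}
We apply Lemma \ref{lem:average}. Since $T\pi_t\le C\min\{t/T,1\}$ and the total mass is finite, dominated convergence gives $\bar\beta=o(1/T)$. Next write $z^t=M^t\hat z^0+o(1)$ as in Theorem \ref{thm:recurrence}. Two summations by parts give $\sum\pi_te^{\pm it\theta_k}=O(T^{-2})$, so the first term contributes $O(T^{-2})$ to $\bar z^+-\bar z$. One summation by parts, with $|\pi_t-\pi_{t-1}|=O(T^{-2})$, shows that the second term contributes $o(1/T)$.
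\end{proof}

For uniform weights, both terms in Lemma \ref{lem:average} are $O(1/T)$. Together with Theorem \ref{thm:recurrence}, this recovers the boundedness, recurrence and convergence conclusions of \cite{Bailey}.

The next proposition shows that $o(1/T)$ cannot be replaced by any specified faster rate. It also shows that all three parts of Theorem \ref{thm:main} fail for some arbitrarily small learning rates; take $W(T)$ of order $\log^2T$ and $\omega(T)=1/T$. The proof is in Appendix \ref{app:tight}.

\begin{proposition}\label{prop:tight}
There are a $2\times2$ zero-sum game with a unique equilibrium, and initial strategies, with the following property. Let $\omega(T)\to0$, and let $W(T)\to\infty$ with $W(T)\le T$. For a dense $G_\delta$ set of $\lambda\in(0,1/2)$ there are infinitely many $T$ at which
\begin{enumerate}
\item the parabolic average is farther than $\omega(T)/T$ from the equilibrium, and
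\item so are more than $T/3$ of the averages $\bar z^{\,t,W(T)}$, $1\le t\le T$.
\end{enumerate}
\end{proposition}

\section{Conclusion}

For almost every learning rate, the $1/T$ rate of alternating gradient descent is a property of uniform weights. The iterates themselves have averages that approach the Nash set faster than any polynomial, for any number of agents and in the presence of constraints, and almost exponentially when the learning rate is small. Two questions remain open. The first is whether every exponent $\kappa<1$ is attained throughout the range $\ell<\sqrt2$. The second is what happens when an agent has both constraints and a nontrivial matrix $P_i$.

\appendix

\section{Proof of Lemma \ref{lem:kernel}}\label{app:kernel}

Choose $b\in(0,\pi/8]$ with $2\cos(\pi/4+b)\ge\ell$. An even function with $G(\pi-u)=-G(u)$ is determined by its values on $[0,\pi/2]$. Its Fourier series is $\sum_{k\text{ odd}}c_k\cos ku$, where $c_k=\frac4\pi\int_0^{\pi/2}G(u)\cos ku\,du$. Define two such functions on $[0,\pi/2]$ by
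\[
G_0(u)=\max\{\sin(\pi/4-u),0\},\qquad G_1(u)=\tfrac\pi4\max\{b-u,0\}.
\]
For odd $k\ge3$ their coefficients are $\frac4\pi\cdot\frac{\cos(\pi/4)-\cos(k\pi/4)}{k^2-1}$ and $\frac{1-\cos kb}{k^2}$. Let
\[
G(u)=G_0(u)+\tfrac14\big(G_1(u-\pi/4)+G_1(u+\pi/4)-\sqrt2\,G_1(u)\big).
\]
For $k\ge3$, its coefficients are $c_k=0$ if $k\equiv\pm1\pmod 8$, and
\[
c_k=\frac{4\sqrt2}{\pi(k^2-1)}-\frac{1-\cos kb}{\sqrt2\,k^2}>0\qquad\text{if }k\equiv\pm3\pmod8 .
\]
Evaluating the series at $\pi/4$ gives $c_1-\sum_{k\ge3}c_k=\sqrt2\,G(\pi/4)>0$.

On $[0,\pi/2]$, the only negative term in $G$ is supported on $[0,\pi/8]$ and has size at most $\sqrt2\pi^2/128<\sin(\pi/8)$. So $G\ge0$ on $[0,\pi/2]$. Also $G=0$ on $[\pi/4+b,\pi/2]$. Consequently
\[
G(\pi/2-\omega)=\sum_{k\text{ odd}}(-1)^{(k-1)/2}c_k\sin k\omega
\]
has the weak sign of $\sin\omega$, and vanishes whenever $2|\sin\omega|\le\ell$.

Now let $\hat\xi(\omega)=\sum_s\xi_se^{-is\omega}$. The sequence $q_s=\xi_{s-2}-\xi_s+S\xi_{s-1}$ has transform $-ie^{-i\omega}(2\sin\omega\,I+iS)\hat\xi$. The matrix $iS$ is Hermitian with norm $\ell$. So $Q(\omega)=\hat\xi^*(2\sin\omega\,I+iS)\hat\xi$ is real, and has the weak sign of $\sin\omega$ whenever $2|\sin\omega|\ge\ell$. By Parseval's identity, for every odd integer $k$,
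\[
\Lambda_k:=\sum_s\ip{q_s}{\xi_{s+k-1}}=-\frac1{2\pi}\int_{-\pi}^\pi\sin(k\omega)\,Q(\omega)\,d\omega .
\]
Thus $\Lambda_{-k}=-\Lambda_k$. With sums over positive $k$ and congruences modulo $8$,
\[
c_1\Lambda_1-\sum_{k\equiv3}c_k\Lambda_k-\sum_{k\equiv5}c_k\Lambda_{-k}
=-\frac1{2\pi}\int_{-\pi}^\pi G(\pi/2-\omega)\,Q(\omega)\,d\omega\le0 .
\]
This is the claim, with $e_r=c_{|r+1|}/c_1$ for $r\equiv2\pmod8$ and $e_r=0$ otherwise. \qed

\section{Proof of Lemma \ref{lem:strong}}\label{app:small}

We use the energy of \cite{BGP,Bailey} with a correction for the components outside $E$. Such a correction appears in \cite{Nan2}, where the energy is centered at an equilibrium. Here we also center it at a moving trajectory. Assume $\ell\le1/3$.

\emph{The energy inequality.} Let $w$ and $\hat w$ be trajectories of the same subgame, where $\hat w$ has no collisions and starts in $E$. Then $\hat w_s\in E$ and $\hat p_s\in E^\perp$. Put $\delta_s=w_s-\hat w_s$ and $q_s=p_s-\hat p_s$, so that $\delta_s^\perp=w_s^\perp$ and $q_s^\parallel=p_s^\parallel$. Define
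\[
V_s(\delta)=\|\delta_s\|^2+\|\delta_{s-1}\|^2+\ip{\delta_{s-1}}{S\delta_s}-\ip{\delta_s^\perp}{S\delta_{s-1}^\parallel}-\ip{\delta_{s-1}^\perp}{S\delta_s^\parallel}.
\]
This quadratic form lies between $\frac12$ and $\frac32$ times $\|\delta_s\|^2+\|\delta_{s-1}\|^2$.

Let $d_s=\delta_s-\delta_{s-2}=S\delta_{s-1}-q_s$. From $s-1$ to $s$, the first three terms of $V$ change by
\[
-\ip{\delta_s+\delta_{s-2}}{q_s}=-2\ip{\delta_s}{q_s}+\ip{d_s}{q_s}.
\]
The last two terms change by $-\ip{d_s^\perp}{S\delta_{s-1}^\parallel}-\ip{\delta_{s-1}^\perp}{Sd_s^\parallel}$. Splitting $\ip{d_s}{q_s}$ along $E$ and $E^\perp$ gives
\begin{align}
V_s(\delta)-V_{s-1}(\delta)+2\ip{\delta_s}{q_s}
&=\ip{S\delta_{s-1}}{q_s^\parallel}-\|q_s^\parallel\|^2+\ip{d_s^\perp}{S\delta_{s-1}^\perp}-\|d_s^\perp\|^2-\ip{\delta_{s-1}^\perp}{Sd_s^\parallel}\notag\\
&\le2\ell\,\|\delta_{s-1}\|\big(\|p_s^\parallel\|+\ell\|w_{s-1}^\perp\|\big).\label{eq:energy}
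\end{align}
In the last step we used $\ip{d_s^\perp}{S\delta^\perp_{s-1}}-\|d_s^\perp\|^2\le\ell^2\|\delta^\perp_{s-1}\|^2/4$ and $\|d_s^\parallel\|\le\ell\|\delta_{s-1}\|+\|q_s^\parallel\|$. The same computation shows that $V_s(\hat w)$ is constant, since $\hat p_s\perp E$.

\emph{Centering at the equilibrium.} The vector $p_s^\parallel$ is a fixed linear function of the $\beta_j$ with $j\notin J_0$, and for these $j$ the number $\alpha_j^*$ does not depend on $\lambda$. The vector $w_s^\perp$ is a fixed linear function of the $\beta_j$ with $j\in J_0$, and for these $j$ the number $\alpha_j^*$ is proportional to $\lambda$. Identity \eqref{eq:dissip} holds for each half-step separately, with the sum restricted to the inequalities of the block being updated. So there is $r>0$, independent of $\lambda$, with
\[
\ip{p_s}{w_s}\ge r\nu_s,\qquad\text{where }\nu_s=\|p_s^\parallel\|+\ell\|w_s^\perp\|.
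\]
Choose $\lambda_0$ so that $\ell\le\min\{1/3,\ r/(224R)\}$. Take $\hat w=0$ in \eqref{eq:energy} and sum. As long as $\|w_s\|\le2R$ for $s_0\le s<s_1$, we obtain
\begin{equation}\label{eq:center}
V_{s_1}(w)+r\sum_{s_0<s\le s_1}\nu_s\le V_{s_0}(w)+2\ell^2\|w_{s_0}\|\,\|w_{s_0}^\perp\|.
\end{equation}
For $s_0=0$ the right side is at most $2R^2$. By induction, $\|w_s\|^2+\|w_{s-1}\|^2\le4R^2$ for all $s$.

\emph{Centering at the forecast.} Let $h=\max_{j\in J}h_j^t$ and $\tau=h/(h+\min_j\alpha_j^*)$, and put $\hat z^{t+u}=(1-\tau)M^uv^t$. For $j\in J$ we have $\tau\alpha_j^*+(1-\tau)\phi_j^t(u)\ge0$. So $\hat z$ is a trajectory of $\mathcal G_J$ without collisions. Since $\|M\|\le(1+\ell)^2$ and the energy of $\hat z$ is constant, $\|\hat z^{t+u}\|\le7R$. Moreover
\[
\epsilon:=\|z^t-\hat z^t\|\le C(\|\beta^t\|_1+h).
\]
On $[t,t']$, the given trajectory is also a trajectory of $\mathcal G_J$. Let
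\[
\nu=\sum_{2t<s\le2t'}\nu_s,\qquad D=\max_{2t\le s\le2t'}\big(\|\delta_s\|^2+\|\delta_{s-1}\|^2\big)^{1/2}\ge\epsilon .
\]
By \eqref{eq:subgrad}, $\ip{\delta_s}{q_s}\ge0$. Summing \eqref{eq:energy} gives $\frac12D^2\le\frac32\epsilon^2+2\ell D(\nu+\ell\epsilon)$, and so
\[
D\le4\epsilon+4\ell\nu .
\]
On the other hand, $|V_s(w)-V_s(\hat w)|\le\frac32\cdot9RD$ at $s=2t$ and at $s=2t'$, and $V_s(\hat w)$ is constant. So \eqref{eq:center} gives
\[
r\nu\le27RD+R\epsilon\le112R(\epsilon+\ell\nu).
\]
By the choice of $\lambda_0$, this yields $\nu\le224R\epsilon/r$. Finally, $p_s$ and $w_s$ are bounded, so $\ip{p_s}{w_s}\le C(\|p_s^\parallel\|+\|w_s^\perp\|)$. By \eqref{eq:dissip}, $m([t+1,t'])\le C\nu\le C(\|\beta^t\|_1+h)$. \qed

\section{Proof of Proposition \ref{prop:tight}}\label{app:tight}

Take $A^{(12)}=[1]$, $\mathcal X_1=[-7,1]$, $\mathcal X_2=[-4,4]$, $b=0$ and unit base rates. The two intervals have equal length, so after an affine change of variables this is a $2\times2$ matrix game. Its only equilibrium is $0$. We start the pair $(x_2,y_1)$ at $0$, where it stays, and follow $(x,y)=(x_1,y_2)$. Let $x^0=0$, and let $y^0\in(2,5/2)$ be transcendental.

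Put $\theta=2\arcsin(\lambda/2)$, $\tau=\tan(\theta/2)<1/3$, and
\[
\zeta^t=x^t+iu^t,\qquad u^t=-\frac{y^t+\lambda x^t/2}{\cos(\theta/2)} .
\]
As long as only the constraint $x\le1$ is met, the update reads
\begin{equation}\label{eq:zeta}
\zeta^t=e^{i\theta}\zeta^{t-1}-(1+i\tau)\beta^t,\qquad\beta^t=\max\{\operatorname{Re}(e^{i\theta}\zeta^{t-1})-1,\,0\}.
\end{equation}
We have $2<|\zeta^0|<3$. Since $1+(|u|+\tau\beta)^2\le(1+\beta)^2+u^2$ for $|u|\le3$, the modulus $|\zeta^t|$ never increases. So $|x^t|,|y^t|\le3$, and \eqref{eq:zeta} always holds.

A collision leaves $\zeta^t=e^{i\psi}/\cos\psi$ for a \emph{phase} $\psi\in(-\pi/2,\pi/2)$. The next collision comes after the least $k\ge1$ such that $\psi+k\theta\in(-|\psi|,|\psi|)$ modulo $2\pi$.

\emph{Rational rotation.} Let $\theta=2\pi p/q$ in lowest terms, with $q\ge9$ odd, and let $a=\pi/q$. Such $\theta$ are dense. We claim that some collision has $0<|\psi|<a$.

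A first collision occurs, because $|\zeta^0|\cos a>1$. Along the trajectory, $u^t$ is an affine expression in $y^0$ with algebraic coefficients. Between consecutive collisions $k$ steps apart, or from time $0$ to a first collision at time $k$, the coefficient of $y^0$ is multiplied by $\cos((k-\frac12)\theta)/\cos(\theta/2)$. This factor is nonzero because $q$ is odd. So $\tan\psi$ is transcendental at every collision, and $\psi\notin\{0,\pm a\}$.

Suppose that $|\psi|>a$ at every collision. Then each collision is followed by another within $q$ steps, and those $q$ steps have mass at least $c(\cos a/\cos\psi-1)$. By Lemma \ref{lem:total}, $|\psi|\to a$. But a collision with $|\psi|=a+\xi$, for small $\xi>0$, is followed by one with
\[
|u|\le\frac{\sin(a-\xi)+2\tau\sin a\sin\xi}{\cos(a+\xi)} .
\]
At $\xi=0$ the right side equals $\tan a$, and its derivative is $-1+2\tau\tan a+\tan^2a<0$. So that collision has $|\psi|<a$. This contradiction proves the claim.

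\emph{Perturbation.} Let $t_0$ be such a collision, with phase $\psi_0$. Replace $\theta$ by $\theta-\operatorname{sign}(\psi_0)\epsilon/q$ for small $\epsilon>0$. By continuity, $t_0$ is still a collision and its phase is near $\psi_0$. Fix a compact neighborhood of $\psi_0$ inside $\{0<|\psi|<a\}$. For small $\epsilon$, a collision with phase $\psi$ in this neighborhood is followed by the next one exactly $q$ steps later. That collision has size $\epsilon\tan|\psi|+O(\epsilon^2)$, and its phase is $\psi+O(\epsilon)$.

So there is $c_1>0$ such that, for $T=\lfloor c_1/\epsilon\rfloor$, the collisions in $(t_0,2T+1]$ occur at every $q$-th step and have size between $c/T$ and $C/T$. Here and below, the constants do not depend on $\epsilon$.

Averaging \eqref{eq:zeta} with any weights gives
\[
\bar\zeta^+-e^{i\theta}\bar\zeta=-(1+i\tau)\bar\beta .
\]
For large $W$, binomial weights put at least $1/(2q)$ on each residue class modulo $q$. Hence $\bar\beta\ge c/T$ for every window that starts in $[t_0,T]$. Of any two consecutive such windows, at least one therefore has $|\bar\zeta|\ge c/T$.

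Parabolic weights also give $\bar\beta\ge c/T$. By \eqref{eq:zeta}, the partial sums of $\zeta^t$ are bounded up to time $2T$. Two summations by parts then give $\bar\zeta^+-\bar\zeta=O(T^{-2})$, and again $|\bar\zeta|\ge c/T$.

As $\epsilon\to0$ we have $T\to\infty$, $\omega(T)\to0$ and $W(T)\to\infty$. So for each $T_0$, the set of $\lambda$ for which both conclusions hold at some $T\ge T_0$ is dense. It is open, because each iterate is continuous in $\lambda$. The Baire category theorem completes the proof. \qed

\end{document}
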